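\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\mathrm e}

\begin{document}
\title{Optimal Projections for Distance Covariance and Products of Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance is built from products of two Euclidean norms. Fast univariate algorithms apply to it once each product is replaced by a weighted sum of products of one-dimensional projections. We determine how accurate such a sum with $n$ terms can be in the worst case, for any fixed number of norms in fixed dimensions and with arbitrary real weights. If the largest dimension is $p\ge3$ and it occurs $r$ times, the optimal relative error is
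\[
n^{-\frac{p+2}{2(p-1)}}\,(\log n)^{\frac{r-1}{2}+o(1)} .
\]
The exponent of the logarithm is that of Roth's mean-square lower bound. In classical discrepancy theory, and for planar factors with bounded total weight, the worst-case error exceeds Roth's bound by a power of $\log n$. We show that this gap disappears in every dimension $p\ge 3$, for every number of factors. The construction rotates and shears an algebraic lattice so that the errors made at different scales occur in nearly disjoint sets of directions.
\end{abstract}

\section{Introduction}

Distance covariance \citep{SRB} measures the dependence between two random vectors. For a sample $(X_i,Y_i)\in\R^p\times\R^q$, $i\le m$, put $D_{ij}=\|X_i-X_j\|$ and $D'_{ij}=\|Y_i-Y_j\|$. The statistic is
\begin{equation}\label{dcov}
\mathcal V^2(X,Y)=\frac1{m^2}\sum_{i,j}D_{ij}D'_{ij}-\frac2{m^3}\sum_{i,j,k}D_{ij}D'_{ik}+\frac1{m^4}\sum_{i,j,k,l}D_{ij}D'_{kl}.
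\end{equation}
Direct evaluation takes quadratic time, while $O(m\log m)$ operations suffice when $p=q=1$ \citep{HS}. Suppose that
\begin{equation}\label{pair}
\|x\|\,\|y\|\approx\sum_{i=1}^n w_i\,|u_i^Tx|\,|v_i^Ty|\qquad\text{for all }x,y.
\end{equation}
Then $\sum_iw_i\mathcal V^2(u_i^TX,v_i^TY)$ approximates \eqref{dcov}, at a cost of $O(nm(p+q+\log m))$. \citet{HH} draw the directions at random, which gives error of order $n^{-1/2}$. \citet{YH} proposed to compute directions in advance by minimizing the worst-case error. They treat a single norm, which is what the energy statistic requires. We solve the corresponding problem for \eqref{pair} asymptotically. We also allow more than two factors, as in distance multivariance \citep{BKS}.

For a single norm, the problem is that of approximating a ball by a zonotope. The optimal error has order $n^{-a_p}$, where
\[
a_p=\frac{p+2}{2(p-1)} .
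\]
The lower bound is due to \citet{BLM}. The upper bound was proved up to a logarithm by \citet{BL}, and without it by \citet{M96} and \citet{Sie}. For $s$ factors of dimension $p$, combining these rules by the method of \citet{Smo} gives the error $n^{-a_p}(\log n)^{(s-1)(1+a_p)}$. We know of no better bound in the literature for $p\ge3$ and $s\ge2$.

As usual in multiparameter problems, the difficulty lies in the power of the logarithm. The method of \citet{Roth} gives a mean-square lower bound with the factor $(\log n)^{(s-1)/2}$. For the discrepancy of boxes in $[0,1]^s$, the worst case is larger by a power of $\log n$. This is due to \citet{Sch} for $s=2$ and to \citet{BLV} for all $s$. Our problem behaves in the same way when $p=2$: for rules of bounded total weight the factor is $(\log n)^{s-1}$, by an argument of \citet{Tem}.

Our main result is that for $p\ge3$ Roth's exponent $(s-1)/2$ is the true worst-case exponent, for every $s$.

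\medskip\noindent\textbf{Remark:} \emph{Our weights may be unequal and negative, whereas \citet{YH} use one common weight. This does not change the cost of evaluating the statistic. The lower bound covers all weights, but we do not prove the upper bound for positive weights.}
\medskip

Section \ref{sec:form} formulates the problem and states the main theorem. Section \ref{sec:anal} gives the lower bound and two special cases. Section \ref{sec:gen} presents the general construction, Section \ref{sec:dcov} returns to distance covariance, and Section \ref{sec:conc} concludes. The proofs are in the appendix (Section \ref{sec:app}).

Throughout, $n$ is the number of terms and is large, and $J=\lceil\log n\rceil$. We write $\langle t\rangle=1+|t|$, also for vectors, $\ee(t)=e^{2\pi \sqrt{-1}\,t}$, and $|k|=k_1+\dots+k_s$ for $k\in\Z_{\ge0}^s$. The total variation of a measure is $\|\nu\|$. Constants $c,C>0$ never depend on $n$.

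\section{Problem formulation}\label{sec:form}

For dimensions $p_1,\dots,p_s\ge2$, define
\begin{equation}\label{obj}
\varepsilon_n(p_1,\dots,p_s)=\inf_{w_i\in\R,\ \|u_{il}\|=1}\ \max_{\|x_1\|=\dots=\|x_s\|=1}\Big|\sum_{i=1}^nw_i\prod_{l=1}^s|u_{il}^Tx_l|-1\Big|,
\end{equation}
where $u_{il},x_l\in\R^{p_l}$. We call the sum a \emph{rule} with $n$ nodes, and $\sum_i|w_i|$ its total weight. By homogeneity, \eqref{obj} is the best uniform relative error for $\|x_1\|\cdots\|x_s\|$.

\begin{theorem}\label{main}
Fix $p_1,\dots,p_s\ge2$. Suppose that their maximum $p$ is at least $3$ and occurs $r$ times. For every $\eta>0$ there are $c,C>0$ such that, for all $n\ge2$,
\[
c\,n^{-a_p}(\log n)^{\frac{r-1}2}\le\varepsilon_n(p_1,\dots,p_s)\le C\,n^{-a_p}(\log n)^{\frac{r-1}2+\eta}.
\]
If $r=1$, the upper bound holds with $\eta=0$.
\end{theorem}

The essential case is that of equal dimensions. In that case we write $d=p-1$, $a=a_p=(d+3)/(2d)$ and $\mathbb S=(S^d)^s$. For a signed measure $\nu$ on $\mathbb S$, put
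\[
\cC\nu(x)=\int\prod_l|u_l^Tx_l|\,d\nu(u).
\]
Let $\sigma$ be the uniform measure, scaled so that $\cC\sigma=1$.

We use two standard facts. First, in each factor $\cC$ annihilates the odd spherical harmonics and multiplies those of even degree $j$ by a number $\lambda_j$ with
\begin{equation}\label{mult}
|\lambda_j|\asymp(1+j)^{-(d+3)/2}
\end{equation}
\citep{BLM}. Second, central projection and a smooth partition of unity give
\begin{equation}\label{chart}
\|x\|=\sum_\iota\int_{\R^d}\rho_\iota(z)\,|x^T\iota(z)|\,dz,\qquad 0\le\rho_\iota\in C_c^\infty(\R^d).
\end{equation}
Here $\iota$ runs over the $p$ \emph{charts} $\R^d\to\R^p$ that insert a coordinate equal to $1$.

\section{Analytical results}\label{sec:anal}

The lower bound already holds for the mean squared error. Its proof follows \citet{Roth} and \citet{Byk}.

\begin{theorem}\label{lower}
Let $p\ge2$. Every signed measure $\mu$ on $\mathbb S$ with at most $n$ atoms satisfies
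$\|\cC\mu-1\|_{L^2}\ge c\,n^{-a}J^{(s-1)/2}$.
\end{theorem}

\subsection{Special case when every dimension is 2}

The next statement is essentially known \citep{Fro,Tem}. We include it for comparison with Theorem \ref{main}.

\begin{proposition}\label{plane}
Let $p_1=\dots=p_s=2$. Every rule with $n$ nodes and total weight $W$ has worst-case error at least $c\,n^{-2}J^{s-1}/(1+W)$. Some rule with positive weights and bounded total weight has error at most $Cn^{-2}J^{s-1}$.
\end{proposition}

\subsection{Special case of a factor with smaller dimension}

A factor of smaller dimension changes only the constant.

\begin{lemma}\label{free}
Let $0<\alpha<a_q$ and $b\ge0$. If $\varepsilon_n(p_1,\dots,p_s)=O(n^{-\alpha}J^b)$, then $\varepsilon_n(p_1,\dots,p_s,q)=O(n^{-\alpha}J^b)$.
\end{lemma}

\section{Construction in general cases}\label{sec:gen}

In this section all factors have the same dimension, and $d,s\ge2$.

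\begin{theorem}\label{upper}
For every $\eta>0$ there is a rule with $n$ nodes, total weight at most $C$, and worst-case error at most $Cn^{-a}J^{(s-1)/2+\eta}$.
\end{theorem}

We first explain the idea. The error of a good rule splits into about $J^{s-1}$ dyadic frequency blocks, each with root mean square $n^{-a}$. In the classical problem many blocks are large at a common point, as the small ball inequality of \citet{Tal} shows. When $d\ge2$, the kink of $z\mapsto|x^T\iota(z)|$ has a direction. We concentrate each block on a set of directions of measure about $J^{1-s}$, where its size is $n^{-a}J^{(s-1)/2}$, and we make these sets nearly disjoint.

\subsection{Errors that can be corrected}

The first lemma is a multiparameter version, with logarithmic losses, of the theorem of \citet{M96}.

\begin{lemma}\label{compress}
There is $A=A(d,s)$ with the following property. For every signed measure $\nu$ on $\mathbb S$, there is $\nu'$ with at most $n$ atoms such that
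$\|\nu'\|\le J^A\|\nu\|$ and $\|\cC\nu-\cC\nu'\|_\infty\le J^An^{-a}\|\nu\|$.
\end{lemma}

Thus any error of the form $\cC\nu$ with $\|\nu\|\le J^{-A}$ can be removed. The next lemma lets us apply this to rare large values, in the spirit of \citet{LKK}. For $\tau\in(0,1]^s$, let $\cA_\tau$ average the $l$-th variable against a standard smooth zonal probability density supported in a cap of radius $\tau_l$.

\begin{lemma}\label{invert}
If $G\in L^2(\mathbb S)$ is even in each variable, then $\cA_\tau G=\cC\nu$ for some $\nu$ with
$\|\nu\|\le C(\tau_1\cdots\tau_s)^{-(d+3)/2}\|G\|_{L^2}$.
\end{lemma}

\subsection{Concentrating the error}

Fix a totally real number field $\mathbb K$ of degree $s$, with ring of integers $\cO$ and embeddings $q\mapsto q^{(l)}$. Nonzero elements of $\cO$ have $\prod_l|q^{(l)}|\ge1$. Consequently,
\begin{equation}\label{box}
\text{an axis-parallel box of volume $v$ in $\R^s$ contains at most $1+v$ elements of $\cO$.}
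\end{equation}
For $0\ne\xi\in\cO^d$, put $\kappa(\xi)=\prod_l\|\xi^{(l)}\|\ge1$. A \emph{line} is a one-dimensional subspace of $\mathbb K^d$. Its \emph{height} is the least value of $\kappa$ on its nonzero integral points.

By Dirichlet's unit theorem, each line has a minimizer $\xi$ with $\|\xi^{(l)}\|\asymp\kappa(\xi)^{1/s}$ for all $l$. We fix one and call it the \emph{generator}. There are therefore $O(\kappa^d)$ lines of height at most $\kappa$. By minimality, \eqref{box} also holds for the group $\{\lambda\in\mathbb K:\lambda\xi\in\cO^d\}$. Let $\vartheta(\zeta)\in[0,\pi]$ denote the angle between $\zeta\in\R^d$ and $e_1$.

\begin{lemma}\label{rot}
Put $\kappa_*=J^{3s}$, $P=(J\kappa_*^2)^{ds}$, $H=J^{A_0}$ and $\delta=1/(JH)$, where $A_0$ is any sufficiently large fixed integer. There are random orthogonal $d\times d$ matrices $U_1,\dots,U_s$ with the following properties. For a generator $\xi$, let $f_\xi$ be the density of $(U_l\xi^{(l)}/\|\xi^{(l)}\|)_{l\le s}$ on $(S^{d-1})^s$.
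\begin{enumerate}
\item[(a)] The function $f_\xi$ is even in each variable, and $f_\xi\le C\min\{P,\kappa(\xi)^2J^{s-1}\}$.
\item[(b)] The lines of height at most $\kappa_*$ fall into classes of equal height, with $O(\kappa^2)$ classes of height at most $\kappa$. Each class has a finite set $\Phi\subset(0,\pi)^{s-1}$ and numbers $\omega_\phi\ge0$ such that every generator in the class satisfies
\[
f_\xi(\theta)\le C\kappa(\xi)J^{s-1}\sum_{\phi\in\Phi}\omega_\phi^2\prod_{l<s}\mathbf 1\{|\vartheta(\theta_l)-\phi_l|\le C\delta\}.
\]
Moreover $\sin\phi_l\ge c\kappa_*^{-2}$, and $\sum_{\phi\in \Phi\cap Q}\omega_\phi\le C$ for every cube $Q$ of side $1/H$.
\end{enumerate}
\end{lemma}

The point of (b) is that $\kappa^d$ lines share only $\kappa^2$ sets of directions. This is what makes the construction work in every dimension.

\subsection{Separating the scales}

The units of $\cO$ reproduce the same lattice directions at all scales. We separate the scales by small shears, which move the directions along the following walk. Walks with few collinear points were studied by \citet{Ger}.

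\begin{lemma}\label{walk}
Fix $D\ge1$ and $\eta>0$. There is a walk $\gamma_0=0,\gamma_1,\dots,\gamma_J$ in $\Z^D$, with steps $0$ or $\pm e_i$, that spends at most $CJ^\eta$ steps in any slab of width $1$.
\end{lemma}

To state the outcome, fix a large integer $M$ and put $b(t)=\min(|t|,1/|t|)^M$. Let $T_l>0$ and $\Omega_l\in\R^d$ be independent, with densities proportional to $b$ and $\langle\cdot\rangle^{-M}$. For a function $S\ge0$ on $(\R^d)^s$, a number $\Lambda$ and $\theta\in(S^{d-1})^s$, define
\begin{equation}\label{Vk}
V_k(\theta)=(\Lambda2^{-|k|})^3\ \E\,S\big((2^{k_l}T_l\theta_l+\Omega_l)_{l\le s}\big).
\end{equation}
This will bound the normalized variance of the $k$-th block.

\begin{proposition}\label{process}
Given $A,\eta>0$, there are $M,C$ such that the following holds for all large $n$ and $1\le\Lambda\le\sqrt n$. There exist a random positive atomic measure $\mu$ on $(\R^d)^s$, a decomposition $\mu-dy=\beta+\nu$, a function $0\le S\le J^C$ that is even in each variable, and a set $\cK\subset\{k:J^{-C}\le2^{|k|}/\Lambda\le J^C\}$, such that:
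\begin{enumerate}
\item[(i)] every unit cube $Q$ contains at most $C\Lambda^d$ atoms, and $\mu(Q)\le C$, $|\nu|(Q)\le CJ^s$, $\E|\beta|(Q)\le J^{-A}$;
\item[(ii)] for $g\in C_c^\infty$, the integral $\int g\,d\nu$ has mean zero and variance $\Lambda^{-d}\int|\hat g|^2S$;
\item[(iii)] for every $\theta$,
\[
\sum_{k\in\cK}V_k(\theta)^{1/2}+\Big(J\sum_{k\notin\cK}V_k(\theta)\Big)^{1/2}\le CJ^{(s-1)/2+\eta}.
\]
\end{enumerate}
\end{proposition}

The rule of Theorem \ref{upper} is built in three steps.
\begin{enumerate}
\item[\textbf{C1.}] Use a bounded number of interpolation levels to reduce the product of the integrals \eqref{chart} to integrals over many small patches.
\item[\textbf{C2.}] Evaluate each patch with an independent copy of $\mu$.
\item[\textbf{C3.}] Remove the contribution of $\beta$ and the rare large values of each block, using Lemmas \ref{compress} and \ref{invert}.
\end{enumerate}
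Steps C1 and C2 combine ideas of \citet{Smo} and \citet{Fro} with multi-index sampling \citep{HNT}.

\section{Consequences for distance covariance}\label{sec:dcov}

\begin{corollary}\label{cor}
Fix $p\ge q\ge2$ with $p\ge3$. Consider the estimators $\sum_{i\le n}w_i\mathcal V^2(u_i^TX,v_i^TY)$, with directions and real weights fixed in advance. Over all samples with $\operatorname{diam}X\le1$ and $\operatorname{diam}Y\le1$, the least possible worst-case absolute error is
\[
\Theta(n^{-a_p})\quad\text{if }p>q,\qquad n^{-a_p}(\log n)^{1/2+o(1)}\quad\text{if }p=q.
\]
\end{corollary}

For $p=q$, accuracy $\epsilon$ therefore takes
\[
\epsilon^{-\frac{2(p-1)}{p+2}}\,\big(\log(1/\epsilon)\big)^{\frac{p-1}{p+2}+o(1)}
\]
univariate statistics. This is fewer than the Monte Carlo count $\epsilon^{-2}$ in every dimension. Using all pairs from two optimal single-norm designs takes $\epsilon^{-4(p-1)/(p+2)}$, which is no better than Monte Carlo once $p\ge4$.

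\section{Conclusion}\label{sec:conc}

For a product of Euclidean norms whose largest dimension is at least $3$, we have found both the power of $n$ and the power of $\log n$ in the optimal projection error. The optimal worst-case and root mean square errors agree up to a factor $(\log n)^{o(1)}$. The result is asymptotic and its constants are large, so we do not propose the construction for small $n$. We do not know whether the $o(1)$ can be removed when $r\ge2$, or whether positive weights attain the same rate.

\section{Appendix}\label{sec:app}

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent centered variables, each bounded by $b_0$, and $\E Z^2\le D^2$, then
\begin{equation}\label{bern}
\Pr\{|Z|>C(D\sqrt u+b_0u)\}\le2e^{-u}.
\end{equation}
Suppose that $Z=Z(x)$ is $n^C$-Lipschitz on $\mathbb S$ and that these bounds hold at every $x$. Taking $u=CJ$ and a union bound over a net gives, with probability at least $1-1/n$,
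\begin{equation}\label{net}
\|Z\|_\infty\le C(D\sqrt J+b_0J)+n^{-3}.
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

Put $\nu=\mu-\sigma$, and let $\nu_j$ be its component of multidegree $j$. We show that, for each fixed $\gamma>0$,
\begin{equation}\label{roth}
\sum_{j\in(2\Z_{\ge0})^s}\|\nu_j\|_{L^2}^2\prod_l(1+j_l)^{-2\gamma}\ge c\,n^{-2\gamma/d}J^{s-1}.
\end{equation}
By \eqref{mult}, the theorem is the case $\gamma=(d+3)/2$.

For each $i\ge0$, choose $\asymp2^{di}$ disjoint antipodal pairs of caps of radius $c2^{-i}$ in $S^d$. Put a standard smooth even bump of height $1$ on each pair. Take $k_0$ with $2^{dk_0}\asymp n$, large enough that for every $k$ with $|k|=k_0$ at least half of the product bumps of scales $k$ vanish at all the atoms. Let $f_k$ be the sum of those bumps, and let $f=\sum_{|k|=k_0}f_k$. Then
\[
-\int f\,d\nu=\int f\,d\sigma\ge cJ^{s-1}.
\]

Let $P_i$ project onto the multidegrees with $2^{i_l}\le1+j_l<2^{i_l+1}$. Applying powers of the Laplacian in the variables with $i_l>k_l$ gives $\|P_if_k\|_{L^2}\le C\prod_l2^{-2\gamma(i_l-k_l)_+}$. Hence
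\[
2^{\gamma|i|}\|P_if\|_{L^2}\le C2^{\gamma k_0}\sum_{|k|=k_0}2^{-\gamma\sum_l|i_l-k_l|}.
\]
By Young's inequality, the $\ell^2$ norm of the left side over $i$ is at most $Cn^{\gamma/d}J^{(s-1)/2}$. The Cauchy--Schwarz inequality now gives \eqref{roth}. \qed

\subsection{Proof of Proposition \ref{plane}}

Let $\nu=\mu-\sigma$, where $\mu$ represents the rule, and put
\[
B(t)=\frac4\pi-|\sin t|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{\cos2jt}{4j^2-1}.
\]
The function $B^{\otimes s}*\nu$ is obtained from $\cC\nu$ by applying, in each variable, a quarter turn and the operator $2\cdot\text{mean}-\text{identity}$. Therefore $\int B^{\otimes s}*\nu\,d\nu\le3^s\|\cC\nu\|_\infty\|\nu\|$. The left side is at least $cn^{-2}J^{s-1}$, by \eqref{roth} with $\gamma=d=1$.

For the upper bound, note that the integrands in \eqref{chart} have Fourier transforms $O(\langle\zeta\rangle^{-2})$. Integrate their product with the lattice dual to $n^{1/s}\cO\subset\R^s$, which uses $O(n)$ nodes. By Poisson summation and \eqref{box}, the error is at most
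\[
C\sum_{2^{|k|}\ge n}\frac{2^{|k|}}n\,4^{-|k|}\le Cn^{-2}J^{s-1}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{free}}

Let $R_i$ be a rule with $i$ nodes that attains the assumed bound, with $R_0=0$. Let $R'_j$ be a rule in dimension $q$ with $2^j$ nodes and error $O(2^{-ja_q})$, with $R'_{-1}=0$. Such rules exist by \citet{Sie}, or by Proposition \ref{plane} if $q=2$. Choose $\gamma>1$ with $\gamma\alpha<a_q$, and put $n_j=\lfloor n2^{-\gamma j}\rfloor$.

The rule $\sum_{j\ge0}R_{n_j}\otimes(R'_j-R'_{j-1})$ has $O(n)$ nodes. Its error is
\[
\Big\|\sum_{j\ge0}(1-R_{n_j})\otimes(R'_j-R'_{j-1})\Big\|_\infty\le Cn^{-\alpha}J^b\sum_{j\ge0}2^{j(\gamma\alpha-a_q)}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{compress}}

A hyperplane \emph{crosses} a set if the set has points strictly on both sides of it. The simplicial partition theorem \citep{M92} states the following. A set of $N$ points in $\R^d$, with $N\ge 2R$, can be split into $O(R)$ classes of size $O(N/R)$, each contained in a simplex, so that every hyperplane crosses $O(R^{1-1/d})$ of the simplices.

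\medskip\noindent\emph{Claim.} Let $\pi$ be a finitely supported probability measure on $[-1,1]^d$, and let $j\ge0$. Its atoms can be assigned to $O((j+1)2^{dj})$ convex polytopes in the cube, each containing its atoms and having $O(1)$ vertices and diameter $O(2^{-j})$, so that the polytopes crossed by any hyperplane receive total mass $O(2^{-j})$.
\medskip

To prove the claim, approximate $\pi$ by uniform measures on finite sets and apply the theorem with $R=2^{dj}$. Intersect the closed simplices with the cube and pass to a limit. Crossing is an open condition, so we get $\pi=\sum_i\pi_i$ with $O(R)$ terms. Each $\pi_i$ has mass $O(1/R)$ and lives on a polytope with $O(1)$ vertices, and the crossed mass is $O(2^{-j})$.

Among the decompositions with these masses and polytopes, choose an extreme one. Its incidence graph is a forest, so only $O(R)$ atoms are split. Make each of those atoms a polytope by itself.

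Averaging the crossed mass over a random hyperplane shows that the mean diameter is $O(2^{-j})$. So polytopes of diameter $O(2^{-j})$ carry at least half of the mass. Keep them and repeat on the remainder, for $j$ rounds in all. The crossed masses form a geometric series. Assign the last remainder, of mass at most $2^{-j}$, to grid cubes of side $2^{-j}$. This proves the claim.

By splitting $\nu$ according to signs and charts, we may assume that it is a probability measure on $([-1,1]^d)^s$. The test functions are then $\prod_lf_l$, with $f_l(z)=|x_l^T\iota_l(z)|$. At the cost of an error $O(n^{-2})$, round $\nu$ to a grid of mesh $2^{-j_*}\asymp n^{-2}$.

Let $Z_{j_*}$ be the first component of a sample from $\nu$. Given $Z_j$, apply the claim to its law, and let $Z_{j-1}$ be a random vertex of the polytope of $Z_j$ with conditional mean $Z_j$. Then $Z_j$ takes $O(J2^{dj})$ values. Put
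\[
\Delta_{j,y}f=f(y)-\E[f(Z_{j-1})\mid Z_j=y],\qquad\Delta_{0,y}f=f(y).
\]
Each of these functionals has $O(1)$ nodes and total weight at most $2$. We have $\Delta_{j,y}f_1=O(2^{-j})$. For $j\ge1$ it vanishes unless the kink of $f_1$ crosses the polytope of $y$. For a function $g$ of the other components, telescoping gives
\[
\int f_1g\,d\nu=\sum_j\sum_y\Pr(Z_j=y)\,\Delta_{j,y}f_1\ \E[g\mid Z_j=y].
\]

Apply the same procedure to each conditional law, one factor after another. This expresses $\int\prod_lf_l\,d\nu$ as a sum of expectations indexed by $j\in\{0,\dots,j_*\}^s$. The $j$-th expectation is over $O(J^s2^{d|j|})$ functionals with $O(1)$ nodes each. For every $x$, the value of the functional is $O(2^{-|j|})$, and it is nonzero with probability $O(2^{-|j|})$.

Keep the expectation as it is if $2^{d|j|}\le n$. Otherwise replace it by the mean of $n$ independent samples. By \eqref{net}, the error can be made $O(\sqrt J\,n^{-a}+Jn^{-1-1/d})$. In total we have $O(J^{2s}n)$ nodes, total weight $O(J^s)$ and error $O(J^{s+1}n^{-a})$. Replace $n$ by $cn/J^{2s}$. \qed

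\subsection{Proof of Lemma \ref{invert}}

The $i$-th power of the Laplacian of the $l$-th averaging kernel has $L^1$ norm $O(\tau_l^{-2i})$. So its multiplier in degree $j$ is $O((1+\tau_lj)^{-2i})$, for each fixed $i$. Dividing by \eqref{mult} gives a multiplier bounded by $C\tau_l^{-(d+3)/2}$. This bounds the $L^2$ norm of the density of $\nu$, and hence $\|\nu\|$. \qed

\subsection{Proof of Lemma \ref{rot}}

We take $U_s$ to be uniform and independent of the rest. At the end we multiply each $U_l$ by an independent random sign, and close $\Phi$ under the reflections $\phi_l\mapsto\pi-\phi_l$. This gives evenness and changes only constants. Below, products over $l$ run over $l<s$.

\medskip\noindent\emph{The case $d=2$.} Choose $s-1$ independent rotations by uniformly random multiples of $2\pi/H$. Condition on the event that none of the $O(\kappa_*^2)$ lines of height at most $\kappa_*$ is sent within angle $c\kappa_*^{-2}$ of $\pm e_1$, in any factor. This event has probability at least $1/2$ if $c$ is small. Then add to each rotation an independent angle that is uniform on $[-\delta,\delta]$. We have $f_\xi\le CJ^{s-1}$. Let each line be a class, let $\Phi$ consist of its possible angle vectors before the last step, and let $\omega_\phi=1$.

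\medskip\noindent\emph{The case $d\ge3$.} Call a quantity \emph{moderate} if it is $O(J^C)$ with $C$ independent of $A_0$. Put $\varrho=1/(J\kappa_*^2)$. Let $\varphi$ be a smooth even probability density supported in the unit ball of $\R^d$. Choose $v\in(S^{d-1})^{s-1}$ with density proportional to
\[
W(v)=\sum_{\alpha\in\cO^d}\varphi(\alpha^{(s)})\prod_l\varrho^{-d}\varphi\Big(\frac{Hv_l-\alpha^{(l)}}\varrho\Big).
\]
By \eqref{box}, $W\le CP$. Poisson summation gives
\begin{equation}\label{poisson}
W(v)=c_1\sum_\chi\hat\varphi(\chi^{(s)})\prod_l\hat\varphi(\varrho\chi^{(l)})\,\ee(H\chi^{(l)}\cdot v_l).
\end{equation}
Here $\chi$ runs over the dual lattice, which lies in $D_0^{-1}\cO^d$ for a fixed integer $D_0$. The sum of the absolute coefficients, weighted by any fixed power of $\langle\chi\rangle$, is moderate.

\medskip\noindent\emph{Step 1: avoiding the poles.} If $\chi\ne0$, then $\|\chi^{(1)}\|\ge c\langle\chi\rangle^{1-s}$. For a Lipschitz function $G$, integration by parts away from the two stationary points gives
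\[
\Big|\int G\,\ee(H\chi^{(1)}\cdot v_1)\,dv_1\Big|\le C(\|G\|_\infty+\operatorname{Lip}G)\,(H\|\chi^{(1)}\|)^{-1/2}.
\]
If these norms are moderate and $A_0$ is large, then $\int GW=c_1\int G+o(1)$. In particular $\int W=c_1+o(1)$.

For a generator $\xi$, put $\Sigma_\xi(v)=\prod_l\sin\angle(v_l,\xi^{(l)})$. Under the uniform law, $\Sigma_\xi^{-(d-5/4)}$ has bounded mean. Since $2(d-5/4)>d$, the function
\[
G=\sum_{\kappa(\xi)\le P}\big(2-\kappa(\xi)^2\Sigma_\xi/c_0\big)_+
\]
has uniform mean at most $1/4$ for a small constant $c_0$. Its norms are moderate. Therefore, with probability at least $1/2$,
\begin{equation}\label{poles}
\Sigma_\xi(v)\ge c_0\kappa(\xi)^{-2}\quad\text{for all generators with }\kappa(\xi)\le P.
\end{equation}

Condition on \eqref{poles}. Move each $v_l$ independently to a uniform point $\tilde v_l$ of the cap of radius $\delta$ around it. Choose the $U_l$ independently and uniformly subject to $U_l\tilde v_l=e_1$. Their joint density is at most $CP$, and so $f_\xi\le CP$.

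\medskip\noindent\emph{Step 2: the mass of a thin band.} Fix a generator of height $\kappa\le P$. Put $z_l=\xi^{(l)}/\|\xi^{(l)}\|$ and $\Delta=\kappa^{-1/(s-1)}$. We claim that, if all $\sin\phi_l\ge cP^{-2}$, then
\begin{equation}\label{band}
\Pr\{|v_l\cdot z_l-\cos\phi_l|\le\Delta/H\text{ for all }l<s\}\le\frac C\kappa\prod_l\frac{(\sin\phi_l)^{d-3}}H.
\end{equation}
It suffices to prove this before conditioning. Majorize each indicator by a smooth bump $\psi$ and insert \eqref{poisson}. The $l$-th integral is a constant times
\[
\int\psi\Big(\frac{t-\cos\phi_l}{\Delta/H}\Big)(1-t^2)^{\frac{d-3}2}\,\ee(Ht\,\chi^{(l)}\cdot z_l)\ \hat\sigma_{d-2}\big(H\sqrt{1-t^2}\,\|\chi^{(l)}\wedge z_l\|\big)\,dt,
\]
where $\hat\sigma_{d-2}(u)=O(\langle u\rangle^{-1/2})$ is the Fourier transform of the uniform measure on $S^{d-2}$. The trivial bounds for these integrals multiply to the right side of \eqref{band}. It remains to show that the additional decay makes the sum over $\chi$ bounded.

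If $\chi\notin\mathbb K\xi$, some $2\times2$ minor of $(\chi,\xi)$ is a nonzero element of $D_0^{-1}\cO$. Taking its norm gives $\|\chi^{(1)}\wedge z_1\|\ge c\kappa^{-1}\langle\chi\rangle^{1-s}$. These terms contribute $H^{-1/2}$ times a moderate quantity, which is at most $1$.

If $\chi=\lambda\xi/D_0$, two integrations by parts gain the factor $\prod_l\langle\Delta\chi^{(l)}\rangle^{-2}$. The coefficient supplies $\langle\chi^{(s)}\rangle^{-2}$. The region $\Delta\|\chi^{(l)}\|\le1$, $\|\chi^{(s)}\|\le1$ is a box of bounded volume in the variable $\lambda$, because $\Delta^{s-1}\kappa=1$. By \eqref{box}, each translate of it contains $O(1)$ admissible $\lambda$. These terms therefore sum to $O(1)$, and \eqref{band} follows.

\medskip\noindent\emph{Step 3: the densities.} Given $v$, the direction $U_lz_l$ has uniform azimuth. Its polar angle lies within $\delta$ of $\angle(v_l,z_l)$ and has density $O(1/\delta)$. So its density on $S^{d-1}$ is $O(\delta^{-1}(\sin\vartheta)^{2-d})$.

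Cover a box of side $1/H$ in the cosines by $O(\kappa)$ of the boxes in \eqref{band}. With \eqref{poles} and $\delta H=1/J$, this gives $f_\xi\le CJ^{s-1}\kappa^2$ for $\kappa\le P$. For $\kappa>P$, the bound $CP$ is stronger. This proves (a).

For (b), put two lines in the same class if their generators have the same value of $\xi\cdot\xi\in\cO$. This value determines every $\|\xi^{(l)}\|$. For heights at most $\kappa$ its conjugates are $O(\kappa^{2/s})$, so there are $O(\kappa^2)$ such classes.

On the support of $W$ there is $\alpha\in\cO^d$ with $\|Hv_l-\alpha^{(l)}\|\le\varrho$ and $\|\alpha^{(s)}\|\le1$. The algebraic integer $q=\alpha\cdot\xi$ then satisfies
\[
\Big|v_l\cdot z_l-\frac{q^{(l)}}{H\|\xi^{(l)}\|}\Big|\le\frac\varrho H,\qquad|q^{(s)}|\le\|\xi^{(s)}\|.
\]
Let $\Phi$ consist of the vectors $\phi$ with $\cos\phi_l=q^{(l)}/(H\|\xi^{(l)}\|)$, where $q\in\cO$, $|q^{(s)}|\le\|\xi^{(s)}\|$, and $\Sigma:=\prod_l\sin\phi_l\ge c_0\kappa^{-2}/2$. This set depends only on the class.

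Suppose $\kappa\le\kappa_*$. By \eqref{poles}, the actual angles lie within $C\varrho\kappa_*^2/H=C\delta$ of some $\phi\in\Phi$. Since $\varrho\le\Delta$, \eqref{band} shows that this $\phi$ contributes at most $CJ^{s-1}/(\kappa\Sigma)$ to $f_\xi$. This is the asserted bound, with $\omega_\phi=\kappa^{-1}\Sigma^{-1/2}$.

On a cube of side $1/H$ that meets $\Phi$, the quantity $\Sigma$ varies by a bounded factor. The corresponding $q$ lie in a box of volume $O(\kappa\Sigma)$. By \eqref{box}, the sum of their $\omega_\phi$ is at most $C(1+\kappa\Sigma)\kappa^{-1}\Sigma^{-1/2}\le C$. \qed

\subsection{Proof of Lemma \ref{walk}}

Let $G=\lceil D/\eta\rceil$ and $R=\lceil J^{1/G}\rceil$. Choose small vectors $z_0,\dots,z_{G-1}\in\R^D$ such that any $D$ sums $\pm z_0\pm\dots\pm z_g$, with distinct last indices $g$, are linearly independent. A generic choice works, because each successive sum involves a new vector. By compactness there is $c>0$ with the following property. For every unit vector $v$ and all but at most $D-1$ indices $g$, every sum with last index $g$ has inner product at least $c$ with $v$ in absolute value.

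On $[0,R^G]$, put
\[
\Gamma(t)=\sum_gz_g\operatorname{dist}(t,2R^{G-g}\Z).
\]
On an $R$-adic interval of length $R^{G-g}$, this curve is within $O(R^{G-g-1})$ of an affine function whose slope is a sum with last index $g$. Fix a slab of bounded width with normal $v$. Unless $g$ is exceptional for $v$, only $O(1)$ of the $R$ subintervals contain a time at which $\Gamma$ is in the slab. Hence only $O(R^{D-1})=O(J^\eta)$ unit intervals contain such a time. Since the $z_g$ are small, a lattice walk can follow $\Gamma$ within a bounded distance. \qed

\subsection{Proof of Proposition \ref{process}}

We may take $\eta$ small. Write $X\lessapprox Y$ for $X\le CJ^{C'\eta}Y$, where $C'$ depends only on $d$ and $s$. It suffices to prove (iii) with the bound $\lessapprox J^{(s-1)/2}$. We shall choose exponents $A_1$ and $A_2$ first, and then $M$ and $A_0$. Note that $P$ does not depend on any of them.

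\medskip\noindent\emph{Step 1: the lattice.} Let $R_1,\dots,R_s$ be uniform on $[\Lambda^{1/s},2\Lambda^{1/s}]$, independent of one another and of the $U_l$. Take the lattice dual to $\{(R_lU_l\xi^{(l)})_l:\xi\in\cO^d\}$, translate it uniformly, and give each point a mass equal to the covolume. Call this measure $\mu^0$. By Parseval's identity, for bounded and rapidly decreasing $g$, the integral $\int g\,d\mu^0$ has mean $\int g$ and variance
\[
\E\sum_{\xi\ne0}\big|\hat g\big((R_lU_l\xi^{(l)})_l\big)\big|^2=\Lambda^{-d}\int|\hat g|^2S^0 .
\]

To bound the density $S^0$, put $\kappa_\zeta=\Lambda^{-1}\prod_l\|\zeta_l\|$ and regard $f_\xi$ as a function of the directions of $\zeta$. A vector $\xi$ contributes to $S^0(\zeta)$ only if $\|\zeta_l\|/(\Lambda^{1/s}\|\xi^{(l)}\|)\in[1,2]$ for all $l$. Its contribution is then at most $C\kappa_\zeta^{-d}$ times the density $f$ of its line. There are $O(\kappa_\zeta^d)$ such vectors. They lie on lines of heights $\kappa\le\kappa_\zeta$, with $O(\kappa_\zeta/\kappa)$ on each line. Using Lemma \ref{rot}(a) when $\kappa_\zeta>\kappa_*$, we obtain
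\begin{equation}\label{S0}
S^0\le CP,\qquad S^0(\zeta)\le C\kappa_\zeta^3\Big(J^{-2s}+\sum_{\kappa(\xi)\le\kappa_*}\kappa(\xi)^{-d-3}f_\xi(\zeta)\Big),
\end{equation}
where the sum is over generators.

\medskip\noindent\emph{Step 2: the shears.} Apply Lemma \ref{walk} in the space of $d\times d$ matrices with zero diagonal. Thus $\gamma_t-\gamma_{t-1}=\varsigma e_{i'}e_i^T$, where $i\ne i'$ and $\varsigma\in\{0,\pm1\}$ depend on $t$. With $\upsilon$ uniform on $[0,1]$ and $\{\cdot\}$ the fractional part, define
\[
G_t(y)=y+\varsigma\,\delta^{t+1}\{\delta^{-t}y_{i'}+\upsilon\}\,e_i,\qquad y\in\R^d.
\]
This map preserves Lebesgue measure. The $j$-th Fourier coefficient of $u\mapsto\ee(h\{u\})$ has squared modulus
\begin{equation}\label{sinc}
\frac{\sin^2\pi(h-j)}{\pi^2(h-j)^2}.
\end{equation}
Expand $g\circ G_t$ using these coefficients. Averaging over $\upsilon$ removes the cross terms. So, for $g\in L^2$ and bounded $S'$,
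\begin{equation}\label{markov}
\E\int|\widehat{g\circ G_t}|^2S'=\int|\hat g(\zeta)|^2\ \E\,S'(\zeta+j\delta^{-t}e_{i'})\,d\zeta,
\end{equation}
where $j$ has the law \eqref{sinc} with $h=\varsigma\delta^{t+1}\zeta_i$. Such formulas are familiar for displaced point processes \citep{Gab}.

Let $\mu$ be the image of $\mu^0$ under $G_1\circ\dots\circ G_J$, applied in each of the first $s-1$ factors, with all the $\upsilon$ independent. The displacement is bounded, so $\mu$ satisfies (i). By \eqref{markov}, the variance formula holds for $\mu$ with $S^0$ replaced by $S^1(\zeta)=\E S^0(\zeta')$. Here $\zeta'_s=\zeta_s$. For $l<s$, the vector $\zeta'_l$ is obtained from $\zeta_l$ by making the random steps of \eqref{markov} in the order $t=1,\dots,J$. In particular, $S^1\le CP$ and $S^1$ is even in each variable.

\medskip\noindent\emph{Step 3: frequencies far from $\Lambda$.} Take a standard smooth, radial, inhomogeneous dyadic partition of unity in each factor. Let $\hat\Psi$ be the sum of the product pieces with $2^{|k|}\le\Lambda J^{-A_1}$. Then $0\le\hat\Psi\le1$ and $\|\Psi\|_{L^1}\le CJ^s$. Put
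\[
\beta=(\mu-dy)*\Psi,\qquad\nu=\mu-dy-\beta,\qquad S=(1-\hat\Psi)^2S^1 .
\]
We have $\E|\beta(y)|^2\le CPJ^{s-dA_1}$. So (i) and (ii) hold when $A_1$ is large.

The function $S$ vanishes where $\prod_l\langle\zeta_l\rangle\le c\Lambda J^{-A_1}$. Markov's inequality for the fourth moment of $\prod_l(1+T_l+\|\Omega_l\|)$ gives
\[
V_k\le CP\min\{(\Lambda2^{-|k|})^3,\ J^{4A_1}2^{|k|}/\Lambda\}.
\]
Choose $A_2$ so that the $V_k$ outside the \emph{window} $J^{-A_2}\le2^{|k|}/\Lambda\le J^{A_2}$ sum to at most $1$. Let $\cK$ consist of the $k$ in the window with $2^{k_l}\ge H$ for all $l<s$.

\medskip\noindent\emph{Step 4: the motion of one frequency.} Consider one factor, with initial frequency $\zeta$, and put $h_t=\delta^{t+1}\|\zeta\|$. As long as the current frequency has norm at most $2\|\zeta\|$, the parameter in \eqref{sinc} satisfies $|h|\le2h_t$. The steps are of three kinds, which occur in the following order.
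\begin{itemize}
\item If $h_t\ge\delta^{-1/2}$, then $|j-h|\le h_t/J$ except with probability $O(J\delta^{1/2})$. The step then multiplies the frequency by $I+\delta(\gamma_t-\gamma_{t-1})$, up to an error $\delta\|\zeta\|/J$. Let $t(\zeta)$ be the number of steps of this kind.
\item At most one step has $\delta^{1/2}\le h_t<\delta^{-1/2}$. It adds $\delta\|\zeta\|Ye_{i'}$, where $Y=j/h_t$. For $|y|\ge5$, at most $1+h_t$ values of $j$ give $Y\in[y,y+1]$, and each has probability $O(\min(1,h_t^2)/(h_ty)^2)$. Hence, conditionally on the earlier steps,
\begin{equation}\label{cauchy}
\Pr\{Y\in[y,y+1]\}\le C\langle y\rangle^{-2}\qquad(y\in\R).
\end{equation}
In particular, $|Y|\le\delta^{-1/4}$ except with probability $O(\delta^{1/4})$. If there is no such step, put $Y=0$.
\item If $h_t<\delta^{1/2}$, then $j=0$ except with probability $O(\delta)$.
\end{itemize}
Outside these exceptional events, the norm stays below $2\|\zeta\|$ and
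\begin{equation}\label{drift}
\zeta'=\zeta+\delta\gamma_{t(\zeta)}\zeta+\delta\|\zeta\|\,(Ye_{i'}+O(1)).
\end{equation}

Now let $\zeta=2^kT\theta+\Omega$, where $k$ is a scalar with $2^k\le n$. Call the factor \emph{regular} if none of the exceptional events occurs, $J^{-\eta}\le T\le J^\eta$, and $\|\Omega\|\le J^\eta$. Choose $M$ and $A_0$ so large that irregularity has probability $O(P^{-1}J^{-3A_2-2s})$. For $\sin\phi\ge c\kappa_*^{-2}$, put
\[
\pi_k(\phi)=\Pr\{\text{regular},\ |\vartheta(\zeta')-\phi|\le C\delta\},
\]
and put $\pi_k(\phi)=0$ for other $\phi$. Divide $[0,\pi]$ into intervals of length at most $1/H$, using $O(H)$ intervals of equal length. For a function $u\ge0$, let $[u]$ be the sum of its suprema over these intervals. We claim that, uniformly in $\theta$,
\begin{equation}\label{key}
\Big[\sum_{H\le2^k\le n}\pi_k^{1/2}\Big]\lessapprox1,\qquad\Big[\sum_{2^k<H}\pi_k\Big]\lessapprox\frac1J.
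\end{equation}

Suppose first that $2^k<1/\delta$. There are $O(\log J)$ such $k$. In the regular case all steps are of the third kind, so $\zeta'=\zeta$. Thus $\pi_k(\phi)=0$ unless $|\phi-\vartheta(\theta)|\lessapprox2^{-k}$. This handles the terms with $H\le2^k<1/\delta$. For $2^k<H$, the event confines $\zeta$ to within distance $\lessapprox2^k\delta$ of a circular cone. Since $\Omega$ has bounded density and $\|\Omega\|\le J^\eta$, we get $\pi_k\lessapprox2^k\delta$. Hence $[\pi_k]\lessapprox\delta H=1/J$.

Suppose now that $2^k\ge1/\delta$. By \eqref{drift}, the direction of $\zeta'$ is within $O(\delta^{3/4})$ of $\theta$. So $\pi_k$ vanishes identically unless $\sin\vartheta(\theta)\ge\delta^{1/2}$. In that case, let $\mathbf n\perp\theta$ be the unit gradient of $\vartheta$ at $\theta$. Taylor's formula gives
\[
\vartheta(\zeta')=\vartheta(\theta)+\delta\big(\mathbf n^T\gamma_{t(\zeta)}\theta+\mathbf n_{i'}Y+O(J^{2\eta})\big).
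\]
The variable $\mathbf n_{i'}Y$ also satisfies \eqref{cauchy}. Each $k$ allows at most two values of $t(\zeta)$, and each value arises from $O(\log J)$ indices $k$. Therefore, with $y=(\phi-\vartheta(\theta))/\delta$,
\[
\sum_{1/\delta\le2^k\le n}\pi_k(\phi)^{1/2}\lessapprox\sum_{t=0}^J\langle y-\mathbf n^T\gamma_t\theta\rangle^{-1}.
\]
On matrices with zero diagonal, the functional $\gamma\mapsto\mathbf n^T\gamma\theta$ has squared norm $1-\sum_i\mathbf n_i^2\theta_i^2$. This is at least $1/2$, because $\sum_i\mathbf n_i\theta_i=0$ and $\sum_i|\mathbf n_i\theta_i|\le1$. By Lemma \ref{walk}, the last sum is $\lessapprox1$. It is also $O(J/|y|)$ when $|y|\ge2J$. It is therefore $\lessapprox\langle H(\phi-\vartheta(\theta))\rangle^{-1}$. Since $\log H=O(\log J)$, this proves \eqref{key}.

\medskip\noindent\emph{Step 5: summation.} If all factors are regular, then $\kappa_{\zeta'}\lessapprox2^{|k|}/\Lambda$. The factors move independently. So \eqref{S0} and Lemma \ref{rot}(b) give, for $k$ in the window,
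\[
V_k(\theta)\lessapprox J^{-2s}+J^{s-1}\sum_{\cL}|\cL|\,\kappa_\cL^{-d-2}\sum_{\phi\in\Phi_\cL}\omega_\phi^2\prod_{l<s}\pi_{k_l}(\phi_l).
\]
Here $\cL$ runs over the classes, $|\cL|$ is the number of lines in the class, and $\kappa_\cL$ is their height. The $l$-th function $\pi$ is formed with $\theta_l$.

Each $(k_1,\dots,k_{s-1})$ extends to $O(\log J)$ indices in the window. Lemma \ref{rot}(b) gives $\omega_\phi\le C$ and
\[
\sum_\phi\omega_\phi\prod_{l<s}u_l(\phi_l)\le C\prod_{l<s}[u_l].
\]
Take square roots term by term and use \eqref{key}. This gives
\[
\sum_{k\in\cK}V_k^{1/2}\lessapprox J^{(s-1)/2}\sum_\cL|\cL|^{1/2}\kappa_\cL^{-(d+2)/2}.
\]
Heights in $[\kappa,2\kappa)$ account for $O(\kappa^2)$ classes and $O(\kappa^d)$ lines. By the Cauchy--Schwarz inequality, they contribute $O(1)$ to the last sum. The whole sum is therefore $O(\log J)$.

For the remaining $k$ in the window, at least one factor falls under the second bound of \eqref{key}. Since $\pi_k\le\pi_k^{1/2}$, the sum of these $V_k$ is
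\[
\lessapprox J^{s-2}\sum_\cL|\cL|\,\kappa_\cL^{-d-2}\le CJ^{s-2}.
\]
This proves (iii). \qed

\subsection{Proof of Theorem \ref{upper}}

It suffices to use $O(n)$ nodes. Take $A$ from Lemma \ref{compress} and $M$ from Proposition \ref{process}. By \eqref{chart}, we may fix one chart in each factor. We then have to approximate the tensor product of the functionals $If=\int\rho f$, applied to $f(z)=|x^T\iota(z)|$.

\medskip\noindent\emph{Step 1: reduction to patches.} Choose $\varphi_0\in C_c^\infty(\R^d)$ with $\sum_{v\in\Z^d}\varphi_0(\cdot-v)=1$. For $N\ge1$, put $w_v(y)=\varphi_0(y)\rho((v+y)/N)$. Then
\[
If=N^{-d}\sum_v\int w_v(y)\,f\big((v+y)/N\big)\,dy.
\]
Let $B=16s$. At level $j\ge1$, take $N=n^{j/(dB)}$, and let $L$ be affine interpolation at $0,e_1,\dots,e_d$. At level $0$, take $N=1$ and $L=0$. Define $Q_jf$ by applying $L$ to $f((v+\cdot)/N)$ in the last formula. This is a rule with $O(n^{j/B})$ nodes and bounded total weight.

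Put $E_j=I-Q_j$, so that $I=\sum_{j\ge0}(E_j-E_{j+1})$. Expand the tensor product. The terms with $|j|<B-s$ form a rule with $O(n)$ nodes and bounded total weight. The other terms telescope to a fixed linear combination of the products $\bigotimes_lE_{j_l}$ with $B-s\le|j|<B$. It suffices to approximate one such product.

Let $N_l$ be its scales. From now on put $N=\prod_lN_l$ and $\Lambda=n^{1/d}/N$, so that $1\le\Lambda^d\le n^{1/16}$. In the $l$-th factor put
\[
h_{v,x}(y)=N_l\,x^T\iota\big((v+y)/N_l\big),\qquad g_{v,x}=w_v\,(|h_{v,x}|-L|h_{v,x}|).
\]
For tuples $v$ and $x$, let $g_{v,x}$ be the tensor product of these functions. Our target is $N^{-d-1}\sum_v\int g_{v,x}\,dy$.

Replace $dy$ in the $v$-th term by an independent copy $\mu_v$ of the measure in Proposition \ref{process}. This gives a rule with $O(N^d\Lambda^d)=O(n)$ nodes and bounded total weight. Its error is $\cC\nu_{\rm low}+F$, where $\E\|\nu_{\rm low}\|\le CJ^{-A}$ accounts for the $\beta_v$, and
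\[
F(x)=N^{-d-1}\sum_v\int g_{v,x}\,d\nu_v .
\]

\medskip\noindent\emph{Step 2: blocks and their variances.} Let $\varphi\in C_c^\infty(-1,1)$ be even, with integral $1$ and vanishing moments of orders $1,\dots,M+2$. Put $\psi_0=|\cdot|*\varphi$. For $k\ge1$, put
\[
\psi_k=|\cdot|*\big(2^k\varphi(2^k\cdot)-2^{k-1}\varphi(2^{k-1}\cdot)\big)=2^{-k}\psi(2^k\cdot).
\]
Then $\psi$ is even, smooth and supported in $[-2,2]$, we have $|\hat\psi|\le Cb$, and $\sum_k\psi_k(t)=|t|$. In one factor, write $g_{v,x}=\sum_kg^k_{v,x}$, where
\[
g^0=w_v\,(\psi_0(h)-L|h|),\qquad g^k=w_v\,\psi_k(h)\quad(k\ge1).
\]
These functions are smooth in $y$ and even in $x$. They are $O(2^{-k})$, and their supports have measure $O(2^{-k})$. They all vanish unless $|h_{v,x}(0)|\le C$, which leaves $O(N_l^{d-1})$ values of $v$.

Let $\theta$ be the direction of $\nabla h_{v,x}$, chosen arbitrarily if the gradient is zero. It does not depend on $v$. If $k$ exceeds a constant and $g^k\ne0$, then $\|\nabla h\|\asymp1$, and Fourier inversion for $\psi$ gives
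\[
|\hat g^k(\zeta)|\le C4^{-k}\int_\R b(2^{-k}t)\,\langle\zeta-t\theta\rangle^{-M}dt .
\]
For bounded $k$ the same estimate holds by smoothness.

Let $F_k$ be the part of $F$ formed from $\bigotimes_lg^{k_l}$. The sum $\sum_k\int b(2^{-k}t)\langle\zeta-t\theta\rangle^{-M}dt$ is bounded. So, by the Cauchy--Schwarz inequality, for any index set $\mathcal I$,
\[
\Big|\sum_{k\in\mathcal I}\prod_l\hat g^{k_l}(\zeta_l)\Big|^2\le C\sum_{k\in\mathcal I}16^{-|k|}\prod_l\int_\R b(2^{-k_l}t)\langle\zeta_l-t\theta_l\rangle^{-M}dt.
\]
Integrate against $\Lambda^{-d}S$ and sum over the $O(N^{d-1})$ relevant patches. Since $(N\Lambda)^{-d-3}=n^{-2a}$, we get
\begin{equation}\label{var}
\E\Big(\sum_{k\in\mathcal I}F_k(x)\Big)^2\le Cn^{-2a}\sum_{k\in\mathcal I}V_k(\theta).
\end{equation}
The contributions of different patches are independent and centered. Each is at most
\begin{equation}\label{range}
CJ^sN^{-d-1}\le CJ^sn^{-1-1/d+1/8}\le n^{-a-1/9},
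\end{equation}
because $1+1/d\ge a+1/4$ for $d\ge2$. By \eqref{net} and Proposition \ref{process}(iii), with probability $1-o(1)$,
\begin{equation}\label{rest}
\Big\|\sum_{k\notin\cK}F_k\Big\|_\infty\le Cn^{-a}J^{(s-1)/2+\eta}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the large values.} There are $O(J^s)$ indices $k\in\cK$. For each of them let $\cA_k=\cA_\tau$, with $\tau_l=J^{-A_3}/(N_l2^{k_l})$. Suppose that each $x_l$ moves by at most $\tau_l$, to $\tilde x_l$. Then $\bigotimes_lg^{k_l}$ changes by $O(J^{-A_3}2^{-3|k|/2})$ in $L^2$. Both $S$ and $\Lambda2^{-|k|}$ are at most $J^C$. So, for large $A_3$,
\begin{equation}\label{incr}
\big(\E|F_k(x)-F_k(\tilde x)|^2\big)^{1/2}\le n^{-a}J^{-s-1}.
\end{equation}
By \eqref{range} and \eqref{net}, with probability $1-o(1)$,
\begin{equation}\label{smooth}
\sum_{k\in\cK}\|F_k-\cA_kF_k\|_\infty\le Cn^{-a}.
\end{equation}

Put $D_k(x)=(\E F_k(x)^2)^{1/2}$ and
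\[
F_k^+=F_k\,\mathbf 1\big\{|F_k|>(D_k+n^{-a}J^{-s})\log J\big\}.
\]
By \eqref{incr}, $D_k$ varies by at most $n^{-a}J^{-s-1}$ over the region on which $\cA_k$ averages. So \eqref{var} and Proposition \ref{process}(iii) give, for every $x$,
\begin{equation}\label{flat}
\sum_{k\in\cK}|\cA_k(F_k-F_k^+)(x)|\le(\log J)\sum_{k\in\cK}\big(D_k(x)+2n^{-a}J^{-s}\big)\le Cn^{-a}J^{(s-1)/2+2\eta}.
\end{equation}

On the other hand, integrating \eqref{bern} over $u\ge c(\log J)^2$ gives
\[
\E\|F_k^+\|_{L^2}^2\le n^{-2a}J^Ce^{-c(\log J)^2}.
\]
The function $F_k^+$ is even in each variable, and $(\tau_1\cdots\tau_s)^{-(d+3)/2}\le J^Cn^a$. By Lemma \ref{invert},
\[
\sum_{k\in\cK}\cA_kF_k^+=\cC\nu_{\rm high},\qquad\E\|\nu_{\rm high}\|\le J^Ce^{-c(\log J)^2}\le J^{-A}.
\]

Fix an outcome for which \eqref{rest} and \eqref{smooth} hold and $\nu_*=\nu_{\rm low}+\nu_{\rm high}$ has $\|\nu_*\|\le CJ^{-A}$. By \eqref{flat}, the error of our rule is, uniformly in $x$,
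\[
\cC\nu_*+O\big(n^{-a}J^{(s-1)/2+2\eta}\big).
\]
Subtract the rule that Lemma \ref{compress} provides for $\nu_*$. This adds $n$ nodes and bounded weight, and it replaces $\cC\nu_*$ by $O(n^{-a})$. Since $\eta$ was arbitrary, the theorem follows. \qed

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

For the lower bound in Theorem \ref{main}, fix the variables of dimension less than $p$, absorb them into the weights, and apply Theorem \ref{lower}. For the upper bound, treat the $r$ largest factors by Theorem \ref{upper} if $r\ge2$. If $r=1$, use the bound $\varepsilon_n(p)=O(n^{-a_p})$ of \citet{Sie}. Then add the other factors by Lemma \ref{free}, which applies because $a_q$ is strictly decreasing in $q$.

For the corollary, suppose that \eqref{pair} has relative error $\epsilon$. By \eqref{dcov}, the estimator has error at most $4\epsilon$ on every admissible sample. The sample consisting of $(0,0)$ and $(x,y)$ has $\mathcal V^2=\|x\|\|y\|/4$. Hence the least worst-case error lies between $\varepsilon_n(p,q)/4$ and $4\varepsilon_n(p,q)$. \qed

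\end{document}
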